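\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Fq}{\mathbf{F}_q}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{One-Packet Buffers Are Order Optimal\\ in Every Poisson Packet Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Packetized random linear network coding (PNC) with finite buffers is known to finish as early as any routing that has the same buffers and knows the schedule in advance. We bound what the buffer limit itself costs. Consider \emph{any} network whose transmissions are triggered by independent Poisson clocks, any number $k$ of messages and any placement of them. We prove that PNC with \emph{one} buffered packet per node serves each receiver within an absolute constant factor of the time needed with \emph{unlimited} memory and hindsight. Both times are measured at the same failure probability $\delta\le1/16$, up to a coding error that vanishes for large fields. As in earlier work, sources retain their own messages, receivers keep a passive copy of what they receive, and coding headers are not counted.

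The result extends to synchronous networks with i.i.d.\ rounds, made of independent channels that carry at most two packets each, at an additive cost of $O(k+\log(1/\delta))$ rounds. The term $k$ disappears if there is a single source and nodes send at most one packet per round. For $n$-node Poisson networks with a single source, buffers of $O(\eps^{-1}\log(nk/\eps\delta))$ packets reduce the constant factor to $1+\eps$, at failure probability $2\delta$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Random linear network coding achieves the multicast capacity without any coordination between nodes \cite{ho}. In its packetized form, PNC, a node stores what it receives and sends random combinations of it \cite{chou,lun2008}. The stopping time of PNC has been studied extensively in random networks \cite{deb,mosk,bal,avin,easy,tighter}. Storing and combining $k$ packets at every node is expensive, which led to variants that keep only $\mu$ packets \cite{lun2006,onepacket}. Their long-run throughput has been analyzed with Markov chains, mostly on lines \cite{lun2006,vellambi,torabkhani}; see \cite{martin} for the related tandem queues. Haeupler and M\'edard \cite{onepacket} showed that several stopping time bounds for PNC, stated in terms of connectivity or expansion, survive at $\mu=1$, even against adaptive adversaries. Such bounds are tight for worst-case networks but can be far from the truth on a given one. Haeupler, Kim and M\'edard \cite{hkm} then proved an exact statement: on every schedule, PNC with buffer size $\mu$ finishes as soon as routing \emph{with buffer size $\mu$} is possible in hindsight.

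This settles how to use a buffer, but not how large it has to be. Both \cite{hkm} and \cite{onepacket} close by asking for a characterization of the resulting stopping times, and \cite{onepacket} also asks for a bound on the buffer size that is needed. On an arbitrary schedule no bound below $k$ exists, since a relay may have to receive everything before it may send anything. At the other extreme, Ford and Fulkerson \cite{ff} showed that a maximum flow over time in a static deterministic network needs no storage at all. Random networks lie in between. They are stationary, but in a large network some links are always behind, and the fastest routes may consist of rare transmissions that can only be identified in hindsight.

We show that one packet is enough. In \emph{every} Poisson network, for \emph{every} number and placement of messages, the optimal stopping time with $\mu=1$ is within an absolute constant factor of the one with $\mu=\infty$ (Theorem~\ref{thm:main}). Both are determined, up to a constant factor, by an exponential moment of plain flooding. The theorem is not asymptotic in $k$: it covers the regime dominated by latency, the regime dominated by throughput, and everything in between. It also holds for synchronous networks with independent channels, up to an additive $O(k+\log(1/\delta))$ at failure probability $\delta$. So in these models any stopping time bound for any protocol transfers to the one-packet protocol without a new analysis. For Poisson networks with a single source we further show that buffers of size $O(\eps^{-1}\log(nk/\eps\delta))$ lose only a factor $1+\eps$ in time and a factor $2$ in failure probability (Theorem~\ref{thm:sharp}).

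The difficulty is that a cut in a finite-buffer network can move backward as well as forward, and there are far too many such cuts for a union bound. We show that a cut of size $K$ can be followed well enough by a causal process that receives only $3K$ bits of advice, whatever the size of the network. A submodular potential, built from the unlimited-memory flows, decides when a bit is spent.

Section~\ref{sec:nc} reviews the protocol and Section~\ref{sec:model} defines the networks. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:conclusions} lists what remains open.

\section{Network Coding Review}\label{sec:nc}

There are $k$ messages in $\Fq^l$. Each is initially known to one or more nodes, its \emph{origins}. A packet consists of a linear combination of the messages together with its $k$ coefficients.

We use the $\mu$-recombinator of \cite{onepacket,hkm}. Every node has a buffer of $\mu$ packets, initially zero. When asked to send, it transmits a uniformly random combination of its buffer and of the messages it originates. When it receives packets, it replaces its buffer by $\mu$ uniformly random combinations of the old buffer and the new packets. For $\mu=1$ a relay thus keeps a single running combination.

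As in \cite{onepacket}, origins retain their own messages. A receiver also copies incoming packets to a passive store, which it uses for decoding and never for sending. It decodes once the stored coefficient vectors, together with its own messages, have rank $k$.

\section{Network Model: Random Time Expanded Graphs}\label{sec:model}

Let $V$ be a set of $n$ nodes. A \emph{transmission} $(u,R)$ carries one packet from $u$ to all nodes of $R\subseteq V$. A \emph{schedule} is a sequence of rounds, each a finite list of transmissions. A packet received in one round can be used from the next round on. A \emph{call} is a list of at most two transmissions.

\begin{definition}[Networks]
A \emph{synchronous network} is a finite set of channels. In each round each channel draws a call from its own fixed distribution, and all draws are independent. Time is counted in rounds.

In a \emph{Poisson network} each possible call occurs at the times of its own independent Poisson process of constant rate. Each occurrence forms a round, and time is continuous.
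\end{definition}

The distributions and rates are arbitrary. Synchronous networks include PUSH, PULL and EXCHANGE gossip on any graph, with one channel per node. They also include wireless erasure networks \cite{dana} in which losses are independent over time and between senders. Poisson networks include the asynchronous versions of these models. The schedule is independent of the coding coefficients.

We fix a receiver $d$ and disregard the messages it originates.

\begin{definition}[Information Flow Graph]
For a schedule up to time $t$ and $\mu\in\{1,2,\dots,\infty\}$, the graph $G_\mu$ has a vertex $v_i$ of capacity $\mu$ for the buffer of each node $v$ after each round $i\ge0$, and a vertex of capacity $1$ for each transmission. Its arcs are $v_{i-1}\to v_i$ and, for each transmission $e=(u,R)$ of round $i$, the arcs $u_{i-1}\to e$ and $e\to v_i$ for $v\in R$.

For $X\subseteq V\setminus\{d\}$, an \emph{$X$-path} leads from a transmission sent by a node of $X$ to a transmission received by $d$. We write $F_\mu(X,t)$ for the largest number of $X$-paths that together respect the capacities.
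\end{definition}

A \emph{routing} consists of one path per message, starting at one of its origins, such that these paths together respect the capacities. We let $\tau_\mu(\delta)$ be the first time at which $G_\mu$ contains a routing with probability at least $1-\delta$. Clearly $\tau_\infty\le\tau_\mu\le\tau_1$. Throughout, $0<\delta\le1/16$ and $\log$ has base $2$.

A \emph{cut} for $X$ is a set of vertices that meets every $X$-path. By Menger's theorem, $F_\mu(X,t)$ is the least capacity of a cut. Given a cut, its \emph{source side} $C_i$ consists of $X$ and of all nodes $v$ such that $v_i$ can be reached from a transmission of $X$ along a path disjoint from the cut. Then $C_0=X$, $d\notin C_i$, and:
\begin{itemize}
\item[(C1)] If $v\in C_{i-1}$ and $v_i$ is not in the cut, then $v\in C_i$.
\item[(C2)] If $u\in C_{i-1}$ and a transmission $(u,R)$ of round $i$ is not in the cut, then $d\notin R$, and each $v\in R$ is in $C_i$ unless $v_i$ is in the cut.
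\end{itemize}

\section{Our Results}\label{sec:results}

No protocol whose packets carry one message worth of payload can finish before $G_\infty$ contains a routing \cite{hkm}. So $\tau_\infty$ is the benchmark for all such protocols. Conversely, PNC attains $\tau_\mu$. This is the theorem of \cite{hkm}, and we include the standard argument \cite{ho} to make the field size explicit.

\begin{lemma}[\cite{hkm}]\label{lem:coding}
If a schedule has $r$ rounds and $G_\mu$ contains a routing, then the $\mu$-recombinator lets $d$ decode with probability at least $1-2kr/q$.
\end{lemma}
\begin{IEEEproof}
Take the coefficient vectors of the $k$ transmissions at which the routing ends. Their determinant is a polynomial of degree at most $2kr$ in the random coefficients. The routing is a choice of these coefficients in $\{0,1\}$ that makes it $\pm1$. The Schwartz--Zippel lemma gives the claim.
\end{IEEEproof}

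\medskip

It thus remains to compare $\tau_\mu$ with $\tau_\infty$. For a set $A$ of messages let $X_A$ be the set of all their origins.

\begin{lemma}\label{lem:hall}
If $G_\mu$ contains no routing by time $t$, then $F_\mu(X_A,t)<|A|$ for some nonempty $A$.
\end{lemma}
\begin{IEEEproof}
Add a vertex of capacity $1$ for each message, with arcs to the transmissions of its origins. By Menger's theorem a vertex set of capacity less than $k$ separates the messages from the transmissions received by $d$. Let $A$ be the messages outside it. The rest of the set is a cut for $X_A$ of capacity less than $|A|$.
\end{IEEEproof}

\medskip

The comparison passes through a quantity that involves neither capacities nor buffers.

\begin{definition}[Flooding Time]
Let $U_t$ be the number of messages that have no path at all to $d$ by time $t$. The \emph{flooding time} $T^*(\delta)$ is the first $t$ with $\E\,2^{U_t}\le1+\delta$.
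\end{definition}

With $p_A(t)=\Pr[F_\infty(X_A,t)=0]$ we have
\begin{equation}\label{eq:sum}
\E\,2^{U_t}-1=\sum_{A\ne\emptyset}p_A(t),\qquad p_A(2t)\le p_A(t)^2 .
\end{equation}
For a single source, $T^*$ is the time at which flooding one message fails with probability at most $\delta/(2^k-1)$. A tail of this kind is what Haeupler's projection analysis \cite{easy} uses to bound PNC with unlimited memory.

\subsection{General Approach}

We first treat synchronous networks and then obtain Poisson networks as a limit. Section~\ref{sec:flooding} shows that $T^*\le8\tau_\infty$, and that a small value of $p_A$ yields a large expected flow from $X_A$ in $G_\infty$.

The main step turns an expected flow of order $K$ in $G_\infty$ into a flow of $K$ in $G_1$, at a constant factor in time and with failure probability $e^{-2K}$. For this, Section~\ref{sec:potential} builds a potential on node sets that has range $[0,K]$ and tends to grow from every set. Section~\ref{sec:tracking} then floods the network while trying to stay on the source side of a given cut. The flooded nodes are grouped into families of constant weight in this potential. One bit of advice checks a whole family, and each vertex of the cut spoils at most one family. A small cut therefore keeps the total progress at $O(K)$, which is very unlikely for each fixed advice string.

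Section~\ref{sec:main} combines these steps. Section~\ref{sec:sharp} proves the $1+\eps$ bound by a separate argument.

\subsection{From Routing to Flooding and Back}\label{sec:flooding}

The next lemma is proved by Talagrand's induction method. It is a relative of his inequality on control by several points \cite{talagrand}, with the roles of sample and target exchanged. The quantity $f$ resembles the minimum fragments of Park and Pham \cite{parkpham}.

\begin{lemma}\label{lem:fragment}
Let $\mathcal A$ be an event of positive probability in a finite product space, and let $x^1,\dots,x^4$ be independent samples. Let $f$ be the minimum over $y\in\mathcal A$ of the number of coordinates $i$ with $y_i\notin\{x^1_i,\dots,x^4_i\}$. Then $\E\,4^f\le1/\Pr[\mathcal A]$.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of coordinates; with none the claim is trivial. Let $\mathcal A_\omega$ be the section of $\mathcal A$ at the value $\omega$ of the last coordinate, and let $\mathcal B$ be the union of the sections. Put $g(\omega)=\max\{1/4,\Pr[\mathcal A_\omega]/\Pr[\mathcal B]\}$.

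Condition on the last coordinates $\omega_1,\dots,\omega_4$ of the samples. We can match one of them and use its section, or pay for one coordinate and use $\mathcal B$. By induction, the conditional expectation of $4^f$ is at most $1/(\Pr[\mathcal B]\max_\ell g(\omega_\ell))$. Since $\Pr[\mathcal A]\le\Pr[\mathcal B]\,\E g$, it suffices to show
\[
\E\,\frac{g(\omega_0)}{\max_{1\le\ell\le4}g(\omega_\ell)}\le1
\]
for a fifth independent value $\omega_0$. Let $r\in[1/4,1]$ be the ratio of the second largest to the largest of the five values of $g$. Averaging over which of the five is in the numerator gives at most $(1/r+4r)/5\le1$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
In a synchronous network, $T^*(\delta)\le8\tau_\infty(\delta)$.
\end{lemma}
\begin{IEEEproof}
Let $T=\tau_\infty(\delta)$. Schedules of $T$ rounds form a product space with one coordinate per round and channel. Let $\mathcal A$ be the event that $G_\infty$ contains a routing. Given a schedule of $4T$ rounds, let round $i$ of $x^\ell$ be its round $4(i-1)+\ell$.

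Take a routing in the schedule $y\in\mathcal A$ that attains $f$. At most $2f$ of its paths use an unmatched coordinate. The transmissions on a path lie in strictly increasing rounds, so each other path also occurs in the long schedule. Hence $U_{4T}\le2f$ and $\E\,2^{U_{4T}}\le1/(1-\delta)<1+2\delta$. By \eqref{eq:sum}, $\sum_Ap_A(8T)\le4\delta^2\le\delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:flow}
In a synchronous network, let $4\le K\le T$ be integers with $\Pr[F_\infty(X,T)=0]\le2^{-K}$. Then $\E\min\{K,F_\infty(X,8T)\}\ge K/2$.
\end{lemma}
\begin{IEEEproof}
Let $F=F_\infty(X,8T)$, and erase each of the $8T$ rounds independently with probability $1/2$. A minimum cut consists of $F$ transmissions, so no $X$-path survives with probability at least $\E\,2^{-F}$. On the other hand, the surviving rounds are i.i.d., and by Hoeffding's inequality fewer than $T$ survive with probability at most $e^{-9T/4}\le2^{-K}$. Hence $\E\,2^{-F}\le2\cdot2^{-K}$ and $\E\,2^{-\min\{K,F\}}\le3\cdot2^{-K}$. Jensen's inequality gives $\E\min\{K,F\}\ge K-\log3\ge K/2$.
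\end{IEEEproof}

\subsection{A Submodular Potential}\label{sec:potential}

In this subsection and the next we fix a synchronous network, a set $X\subseteq V\setminus\{d\}$ and positive integers $K,H$ with
\begin{equation}\label{eq:hyp}
\E\min\{K,F_\infty(X,H)\}\ge K/2 .
\end{equation}
For $S\subseteq V\setminus\{d\}$ put
\[
\phi_h(S)=\E\min\{K,F_\infty(S,h)\},\quad
\Phi(S)=\frac1H\sum_{h=0}^{H-1}\phi_h(S).
\]
The largest number of disjoint paths from a set of vertices to a fixed target set is a matroid rank function \cite{perfect}. So $F_\infty(S,h)$ is monotone and submodular in $S$. Truncation and averaging preserve this, and therefore $\Phi$ is monotone and submodular with values in $[0,K]$.

Write $\Phi(B\mid S)=\Phi(S\cup B)-\Phi(S)$. Let $\gamma(R,S)=1$ if $d\in R$, and $\gamma(R,S)=\min\{1,\Phi(R\mid S)\}$ otherwise. For a set $Z$ of senders let
\[
\Gamma(Z,S)=\E\sum_{(u,R):\,u\in Z}\gamma(R,S),
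\]
where the sum is over the transmissions of one random round. The contribution of each channel to $\Gamma$ is nondecreasing in $Z$ and nonincreasing in $S$.

\begin{lemma}\label{lem:drift}
If $X\subseteq Z\subseteq S\subseteq V\setminus\{d\}$, then
\[
\Phi(S\mid Z)+\Gamma(Z,S)\ge K/(2H).
\]
\end{lemma}
\begin{IEEEproof}
Consider the transmissions sent by $Z$ in round $1$. Let $D$ consist of those with $\gamma(R,S)=1$, and let $N$ be the set of receivers of the others. Then $d\notin N$.

Among disjoint $Z$-paths in $h+1$ rounds, at most $|D|$ use $D$. Every other one, after dropping its round-$1$ transmission if it has one, is an $(S\cup N)$-path in the last $h$ rounds. These rounds are independent of the first, so
\[
\phi_{h+1}(Z)\le\E\big[\,|D|+\phi_h(S\cup N)\,\big].
\]
Average this over $0\le h<H$. Since $\phi_0=0$, the left side becomes $\Phi(Z)+\phi_H(Z)/H$, which is at least $\Phi(Z)+K/(2H)$ by \eqref{eq:hyp}. By submodularity, the right side becomes at most $\Phi(S)+\Gamma(Z,S)$.
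\end{IEEEproof}

\subsection{Tracking a Cut with Few Bits}\label{sec:tracking}

The following process is a tool of the analysis and is not run by the nodes. It maintains a set $S$ of \emph{tracked} nodes with $X\subseteq S\subseteq V\setminus\{d\}$. The nodes of $S\setminus X$ are kept in a list, in the order in which they were added. The \emph{weight} of a listed node $v$ is
\[
w(v)=\min\{1,\ \Phi(\{v\}\mid X\cup\{\text{nodes listed before }v\})\},
\]
always computed from the current list. Nodes of $X$ have weight $0$. The total weight is at most $\Phi(S)\le K$. By submodularity, the weight of a node never decreases while it stays in the list.

The set $S$ is partitioned into \emph{families}. One of them, the \emph{root}, contains $X$. Initially $S=X$ and the root is the only family. To \emph{delete} a family is to remove its nodes from the list. A deleted root is replaced by a new root equal to $X$.

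\begin{definition}[Tracking Process]
Each round has two phases.

\emph{Growth.} The channels are processed in a fixed order. A family is \emph{active} for a channel if it has earned credit less than $1$ from the earlier channels of this round. We handle in turn each transmission $(u,R)$ of the channel whose sender was tracked at the start of the round and lies in an active family.
\begin{itemize}
\item If $d\in R$, the family of $u$ is \emph{marked} and earns credit $1$.
\item Otherwise the nodes of $R\setminus S$ are appended one by one to the list and to the family of $u$, until none is left or their total weight is at least $1$. The family earns this total weight as credit.
\end{itemize}

\emph{Cleanup.} All marked families are deleted. Then, as long as some family has weight at least $3$, one such family is \emph{queried}. If the answer is no, it is deleted. If the answer is yes, it is split into two new families of weight at least $1$ each, keeping $X$ together.
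\end{definition}

A split is always possible because no node has weight above $1$. All choices are made by fixed rules, so the process is determined by the schedule and the answers. Let $W$ be the total credit earned in $t$ rounds.

\begin{lemma}\label{lem:advice}
If $F_1(X,t)\le K$, then there is a sequence of at most $3K$ answers under which $W\le48K$.
\end{lemma}
\begin{IEEEproof}
Fix a cut with at most $K$ vertices. In round $i$, answer yes exactly if the queried family is contained in $C_i$. Then every family lies in the source side when it is created.

We first show that there are at most $K$ deletions. For a deleted family, consider the first round $i$ of its life whose growth phase leaves it marked or not contained in $C_i$. At the start of this round it is contained in $C_{i-1}$. By (C1) and (C2), the cut contains either a transmission that the family sent in round $i$, or a vertex $v_i$ with $v$ in the family after this growth phase. Charge the deletion to that vertex. The families of a growth phase are disjoint, so no vertex is charged twice.

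Every family other than the root has weight at least $1$, so there are at most $K$ of them at any time. Their number rises by one with each yes and falls by at most one with each deletion. Hence at most $2K$ answers are yes, and at most $K$ are no.

Each split creates two families and each deletion at most one. So at most $1+4K+K\le6K$ families ever exist. A family enters its last growth phase unmarked and with weight less than $3$, so it has earned less than $3$ until then. A transmission earns less than $2$, so in that phase the family earns less than $1+4$. Thus $W\le8\cdot6K$.
\end{IEEEproof}

\medskip

The answers in Lemma~\ref{lem:advice} depend on the whole schedule. Once they are fixed in advance, however, the process no longer depends on the future.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:hyp} and one of the following:
\begin{itemize}
\item[(i)] $K\le H$;
\item[(ii)] $|X|=1$, and each node sends at most one packet per round in expectation.
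\end{itemize}
Then $\Pr[F_1(X,1000H)\le K]\le e^{-2K}$.
\end{lemma}
\begin{IEEEproof}
Fix a string of $3K$ answers, and answer no once it is used up. Let $\xi_{i,c}$ be the minimum of $1$ and the credit earned from channel $c$ in round $i$. Let $a_{i,c}$ be its conditional expectation given the earlier rounds and the earlier channels of round $i$. Put $a_i=\sum_ca_{i,c}$, and let $g_i$ be the total credit of round $i$. We claim that for every outcome
\begin{equation}\label{eq:round}
K/(2H)\le5g_i+2a_i .
\end{equation}

Let $S'$ be the tracked set after the growth phase of round $i$. Let $Z_0$ consist of the nodes that were tracked at the start of the round and whose family earned less than $1$ in it. Consider the moment just before channel $c$ is drawn. Let $S_c$ be the tracked set and $Z_c$ the set of senders whose transmissions would be handled. Then $S_c\subseteq S'$ and $Z_c\supseteq Z_0$.

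For any call that the channel may draw, and any $(u,R)$ in it with $u\in Z_c$, we have $\xi_{i,c}\ge\gamma(R,S_c)$. Indeed, if the channel earns less than $1$, then $d\notin R$, all of $R$ becomes tracked, and the credit equals the increase of $\Phi$. A call has at most two transmissions, so $2a_{i,c}$ is at least the contribution of $c$ to $\Gamma(Z_c,S_c)$. Using monotonicity and summing over $c$ gives
\begin{equation}\label{eq:ghost}
\Gamma(Z_0,S')\le2a_i .
\end{equation}

Assume (i). If $g_i\ge1$, then \eqref{eq:round} is immediate. If $g_i<1$, then $Z_0$ is the whole tracked set at the start of the round and $\Phi(S'\mid Z_0)=g_i$. So \eqref{eq:round} follows from Lemma~\ref{lem:drift} and \eqref{eq:ghost}.

Assume (ii), and let $B=S'\setminus(Z_0\cup X)$. Each node of $B$ is new or belongs to a family that earned at least $1$. There are at most $g_i$ such families, and each started the round with weight less than $3$. So $B$ has weight at most $4g_i$. Let $B_1$ be the set of its nodes of weight $1$, and put $Z=Z_0\cup X\cup B_1$. Adding the nodes of $B\setminus B_1$ to $Z$ in list order shows, by submodularity, that
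\[
\Phi(S'\mid Z)\le\sum_{v\in B\setminus B_1}w(v)\le4g_i-|B_1| .
\]
Each node contributes at most $1$ to $\Gamma$, and the node of $X$ lies outside $Z_0$ only if $g_i\ge1$. Hence $\Gamma(Z,S')\le2a_i+|B_1|+g_i$. Lemma~\ref{lem:drift} again gives \eqref{eq:round}.

Now let $t=1000H$ and $\Lambda=\sum_{i\le t}a_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each factor $e^{a_{i,c}/2-\xi_{i,c}}$ has conditional expectation at most $1$. Therefore $\E\,e^{\Lambda/2-W}\le1$. Summing \eqref{eq:round} gives $500K\le5W+2\Lambda$. So $W\le48K$ implies $\Lambda\ge130K$ and $\Lambda/2-W\ge17K$, which has probability at most $e^{-17K}$. Lemma~\ref{lem:advice} and a union bound over the $2^{3K}$ strings finish the proof.
\end{IEEEproof}

\subsection{Order Optimality of One Packet}\label{sec:main}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Consider any $k$ messages with any origins, any receiver and any $\delta\le1/16$. The following bounds hold with absolute constants.
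\begin{itemize}
\item[(a)] In every Poisson network,
\[
T^*(\delta)/8\le\tau_\infty(\delta)\le\tau_1(\delta)=O(T^*(\delta)).
\]
In particular, $\tau_1(\delta)=O(\tau_\infty(\delta))$.
\item[(b)] In every synchronous network, $T^*(\delta)/8\le\tau_\infty(\delta)$ and
\[
\tau_1(\delta)=O\big(T^*(\delta)+k+\log(1/\delta)\big).
\]
\item[(c)] In every synchronous network in which one node is the only origin of all messages and each node sends at most one packet per round in expectation,
\[
\tau_1(\delta)=O\big(\tau_\infty(\delta)+\log(1/\delta)\big).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We begin with (b), whose first bound is Lemma~\ref{lem:lower}. Let $T=\max\{T^*(\delta),\lceil k+\log(1/\delta)\rceil\}$. For nonempty $A$ put $p_A=p_A(T)$ and $K_A=\min\{T,\lfloor\log(1/p_A)\rfloor\}$, where $K_A=T$ if $p_A=0$.

By \eqref{eq:sum}, $\sum_Ap_A\le\delta$, so $K_A\ge4$. Every nonempty $B\subseteq A$ has $p_B\ge p_A$, so $(2^{|A|}-1)p_A\le\delta$ and hence $K_A\ge|A|$. Lemma~\ref{lem:flow} gives \eqref{eq:hyp} for $X_A$, $K_A$ and $H=8T$. By Lemmas~\ref{lem:hall} and~\ref{lem:key}(i), the probability that $G_1$ contains no routing after $8000T$ rounds is at most
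\[
\sum_{A\ne\emptyset}e^{-2K_A}\le\frac14\sum_{A\ne\emptyset}\big(2p_A+2^{-T}\big)\le\delta .
\]

For (c), suppose first that $k\ge\log(1/\delta)$. Let $X$ consist of the source, and put $K=k$ and $H=\tau_\infty(\delta)$. Then \eqref{eq:hyp} holds, and Lemma~\ref{lem:key}(ii) gives $\tau_1(\delta)\le1000\,\tau_\infty(\delta)$. If $k<\log(1/\delta)$, the claim follows from (b).

For (a), divide time into intervals of length $\eta$ and keep only the first call of each. This is a synchronous network with one channel. Its schedule is contained in the true one, and on any fixed time window the two have the same calls with probability $1-O(\eta)$.

By \eqref{eq:sum}, $\sum_Ap_A(2T^*)\le\delta^2<\delta$. So for small $\eta$ the synchronous network has flooding time at most $\lceil2T^*/\eta\rceil$. Apply (b), multiply by $\eta$ and let $\eta\to0$. The additive terms vanish, and $\tau_1\le16000\,T^*$.

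Similarly, after $\lceil\tau_\infty/\eta\rceil$ rounds the synchronous network has a routing in $G_\infty$ with probability at least $1-\delta-O(\eta)$. For small $\eta$ the strict inequality in the proof of Lemma~\ref{lem:lower} still holds, and letting $\eta\to0$ gives $T^*\le8\tau_\infty$.
\end{IEEEproof}

\medskip

One execution of PNC serves all receivers at once, which gives the following.

\begin{corollary}\label{cor:all}
Let $n\ge16$. Suppose that with probability at least $1-1/n$, by time $t$ and with unlimited buffers, all messages can be routed to each node of a set $D$ individually. Then over a large enough field the $1$-recombinator lets all nodes of $D$ decode, with probability at least $1-2/n$, within time
\begin{itemize}
\item $O(t)$ in a Poisson network;
\item $O(t+k+\log n)$ in a synchronous network;
\item $O(t+\log n)$ for synchronous PUSH, PULL or EXCHANGE gossip on any graph, if $D=V$ and each message has one origin.
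\end{itemize}
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $\delta=1/n$ to each receiver. Two consecutive time windows are independent, so $\tau_1(n^{-2})\le2\tau_1(1/n)$. Take a union bound over $D$. By Lemma~\ref{lem:coding}, coding errors add at most $1/n$ if $q\ge2kn^2r$, where $r$ is the expected number of rounds used. In the last case at most $2n$ packets are received per round and $k(n-1)$ are needed, so $k=O(t)$.
\end{IEEEproof}

\medskip

Two examples on a path $s\to v\to d$ explain the form of part (b). If each hop has $k$ parallel channels that are always on, then $\tau_\infty=2$ and $\tau_1=k+1$. So the term $k$ cannot be dropped in general. Next, let the first hop deliver $N$ packets at once with probability $1/N$ per round, and let the second carry one packet in every round. For constant $\delta$ and large $k$ we get $\tau_\infty=O(k)$ and $\tau_1=\Omega(Nk)$. So the independence of the channels cannot be dropped either.

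\subsection{A Factor $1+\eps$ with Logarithmic Buffers}\label{sec:sharp}

We now consider a Poisson network in which a node $s$ is the only origin, and we fix $0<\eps\le1$. With large buffers a small cut contains few buffer vertices. We describe the behavior of the nodes concerned by a short pattern. We then show that no fixed pattern makes cuts cheaper on average. This is a stochastic counterpart of the theorem of Ford and Fulkerson \cite{ff}.

\begin{definition}[Pattern]
Let $T'=(1+\eps)T$ and divide $[0,T']$ into $M$ equal cells. A \emph{pattern} $z$ selects some nodes other than $s$ and $d$, and gives each of them a status $0$, $1$ or $*$ in each cell.

A \emph{completion} of $z$ gives $s$ status $1$ and $d$ status $0$ throughout. It gives every other unselected node status $0$ before some time, possibly infinite, and status $1$ from then on. A transmission $(u,R)$ at time $t$ is \emph{counted} if $u$ has status $1$ just before $t$ and some $v\in R$ has status $0$ at $t$. We let $Y_z$ be the least number of counted transmissions over all completions.
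\end{definition}

\begin{lemma}\label{lem:pattern}
If the starred cells of $z$, summed over all nodes, have length at most $\eps T$, then $\E\,Y_z\ge\E\,F_\infty(\{s\},T)$.
\end{lemma}
\begin{IEEEproof}
Fix a realization of the network on the whole time axis, and a large $P$. A \emph{walk} is a sequence of transmissions $e_1,\dots,e_r$ at times $t_1<\dots<t_r$ in $[0,P]$, with nodes $s=v^0,v^1,\dots,v^r$, such that $v^{\ell-1}$ sends $e_\ell$ and $v^\ell$ receives it. A \emph{route} is a walk with distinct nodes and $v^r=d$. The \emph{value} of a walk is $T-(t_r-t_1)$.

Choose weights $x_\pi\ge0$ on the routes, with total weight at most $1$ on each transmission, that maximize the total weighted value $Q$. We bound $Q$ from both sides.

By linear programming duality there are prices $p_e\ge0$ with sum $Q$ such that the price of each route is at least its value. The same holds for each walk to $d$, since it contains a route of no smaller value. Let $y(e)$ be the maximum of $t_1-\sum_{\ell<r}p_{e_\ell}$ over the walks with $e_r=e$. Along any route,
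\[
y(e_1)\ge t_1,\qquad y(e_{\ell+1})\ge y(e_\ell)-p_{e_\ell},
\]
and $y(e_r)-p_{e_r}\le t_r-T$. So every route within $[\theta,\theta+T)$ uses a transmission $e$ with $y(e)-p_e<\theta\le y(e)$. Each $e$ has this property for a set of $\theta$ of measure at most $p_e$. Writing $F(\theta)$ for the maximum flow with unlimited buffers in that window, we get
\begin{equation}\label{eq:dual}
\int_0^{P-T}F(\theta)\,d\theta\le Q .
\end{equation}

Next let $Y(\theta)$ be the value of $Y_z$ with the pattern shifted to $[\theta,\theta+T']$, and take a completion that attains it. Give all nodes status $0$ before this window and status $1$ after it. Let $\chi(v,t)$ be the status, with $*$ read as $0$. For a route $\pi$,
\begin{align*}
\chi(s,t_1^-)-\chi(d,t_r)
&=\sum_{\ell=1}^{r}\big[\chi(v^{\ell-1},t_\ell^-)-\chi(v^\ell,t_\ell)\big]\\
&\quad+\sum_{\ell=1}^{r-1}\big[\chi(v^\ell,t_\ell)-\chi(v^\ell,t_{\ell+1}^-)\big].
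\end{align*}
We examine each part as a function of $\theta\in\mathbb R$.
\begin{itemize}
\item The left side has integral $T'-(t_r-t_1)$.
\item A term of the first sum is positive only if $e_\ell$ is counted or $v^\ell$ is starred at time $t_\ell$. The nodes of $\pi$ are distinct, so the number of terms of the second kind has integral at most $\eps T$.
\item A term of the second sum is at most $0$ if $v^\ell$ is not selected. If $v^\ell$ is selected, then for almost all $\theta$ the term is $\zeta(t_\ell-\theta)-\zeta(t_{\ell+1}-\theta)$. Here $\zeta$ is a fixed function that is $0$ near $-\infty$ and $1$ near $+\infty$, so the integral is $t_\ell-t_{\ell+1}<0$.
\end{itemize}
Thus the number of counted transmissions on $\pi$ is bounded below by a function of $\theta$ whose integral is at least the value of $\pi$. This number is zero for $\theta\notin[-T',P]$. Summing over the routes with weights $x_\pi$ gives $Q\le\int_{-T'}^{P}Y(\theta)\,d\theta$.

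Combine this with \eqref{eq:dual} and take expectations. By stationarity, $(P-T)\,\E F_\infty(\{s\},T)\le(P+T')\,\E Y_z$. Now let $P\to\infty$.
\end{IEEEproof}

\medskip

We also need a standard exponential martingale bound. Write $\E^+$ for expectation when all rates are multiplied by $1+\eps$. Multiplying the rates is the same as running $1+\eps$ times longer.

\begin{lemma}\label{lem:conc}
Let $f$ be a function of the calls in a bounded time interval such that adding a call increases $f$ by an amount in $[0,2]$. For $\beta=\eps/2$,
\[
\E^+e^{-\beta f}\le e^{-\beta\,\E f}\qquad\text{and}\qquad\E\,e^{\beta f}\le e^{\beta\,\E^+f}.
\]
\end{lemma}
\begin{IEEEproof}
Let $r_c$ be the rate of call $c$. Run the faster process. Let $f_t$ be the expectation of $f$ when its calls up to time $t$ are followed by fresh calls at the original rates. Then $f_t$ starts at $\E f$ and ends at $f$. It jumps by some $\Delta_c(t)\in[0,2]$ when $c$ occurs, and between calls it has derivative $-\sum_cr_c\Delta_c(t)$. So $e^{-\beta f_t}$ has drift
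\[
e^{-\beta f_t}\sum_cr_c\big[\beta\Delta_c-(1+\eps)(1-e^{-\beta\Delta_c})\big].
\]
This is at most $0$, because $1-e^{-x}\ge x/(1+\eps)$ for $0\le x\le\eps$. Hence $e^{-\beta f_t}$ is a supermartingale, which gives the first bound. For the second, exchange the two processes and use $e^x-1\le(1+\eps)x$ on the same range.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_0$ such that the following holds in every Poisson network in which one node is the only origin of all $k$ messages. If $0<\eps\le1$, $\delta\le1/16$ and $\mu\ge c_0\,\eps^{-1}\log(nk/\eps\delta)$, then
\[
\tau_\mu(2\delta)\le(1+\eps)\,\tau_\infty(\delta).
\]
\end{theorem}
\begin{IEEEproof}
We prove the bound with $(1+\eps)^3$; replacing $\eps$ by $\eps/7$ gives the theorem. Put $T=(1+\eps)\tau_\infty(\delta)$, $M=\lceil6k/\eps\rceil$ and $m=\E F_\infty(\{s\},T)$. At time $\tau_\infty(\delta)$ the flow is at least $k$ with probability at least $1/2$. So the second bound of Lemma~\ref{lem:conc} gives $e^{\beta(k-m)}\le2$.

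We view a run of length $(1+\eps)T'$ as a run of the faster process on $[0,T']$. Suppose that $G_\mu$ contains no routing. Take a minimum cut for $\{s\}$, and let $j$ be the number of its buffer vertices. By minimality none of them belongs to $s$ or $d$. The cut contains fewer than $k-\mu j$ transmissions. If $j=0$, then $G_\infty$ contains no routing either, which has probability at most $\delta$.

For $j\ge1$ we form a pattern $z$. Select the nodes that have a buffer vertex in the cut. For such a node $v$, star each cell containing a round $i$ in which $v_i$ is in the cut or $v$ enters the source side. By (C1), $v$ leaves the source side only in rounds of the first kind. So there are at most $3j$ stars in all, of total length at most $3kT'/M\le\eps T$. In every other cell $v$ is on the source side throughout or not at all, and we give it status $1$ or $0$ accordingly.

Unselected nodes never leave the source side, so the source side defines a completion. By (C2) every counted transmission is in the cut, and thus $Y_z<k-\mu j$.

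The pattern is determined by listing, for each star, the node, the cell and the node's side at the end of that cell. So at most $(2nM)^{3j}$ patterns can arise. For each of them, Lemmas~\ref{lem:pattern} and~\ref{lem:conc} show that $Y_z<k-\mu j$ has probability at most $e^{\beta(k-\mu j-m)}\le2e^{-\beta\mu j}$. For large enough $c_0$ we have $(2nM)^3e^{-\beta\mu}\le\delta/4$. The cases $j\ge1$ then contribute at most $2\sum_{j\ge1}(\delta/4)^j\le\delta$.
\end{IEEEproof}

\medskip

The factor $1/\eps$ is necessary. A relay between two Poisson links of equal rate is an $M/M/1/\mu$ queue, and its long-run throughput is only $\mu/(\mu+1)$ times the link rate.

\section{Conclusion}\label{sec:conclusions}

By \cite{hkm}, PNC makes the best possible use of whatever buffers it is given. We have shown that in Poisson networks a buffer of one packet already matches unlimited memory and hindsight up to a constant factor, for every topology and every set of messages. The same holds in synchronous networks with independent channels, up to the additive terms of Theorem~\ref{thm:main}. To this accuracy, computing a stopping time for any buffer size reduces to a question about flooding.

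Our constants are large and we have not tried to optimize them. We do not know whether the logarithm in Theorem~\ref{thm:sharp} can be removed for all $k$ simultaneously, or whether that theorem extends to arbitrary placements of the messages. We also leave open whether Theorem~\ref{thm:main}(c) has an analogue for many sources with only a logarithmic additive term.

\begin{thebibliography}{99}

\bibitem{ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp. 4413--4430, 2006.

\bibitem{chou}
P.~Chou, Y.~Wu, and K.~Jain, ``Practical network coding,'' in \emph{Proc. 41st Allerton Conference}, 2003, pp. 40--49.

\bibitem{lun2008}
D.~Lun, M.~M\'edard, R.~Koetter, and M.~Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, vol.~1, no.~1, pp. 3--20, 2008.

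\bibitem{deb}
S.~Deb, M.~M\'edard, and C.~Choute, ``Algebraic gossip: a network coding approach to optimal multiple rumor mongering,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp. 2486--2507, 2006.

\bibitem{mosk}
D.~Mosk-Aoyama and D.~Shah, ``Information dissemination via network coding,'' in \emph{Proc. ISIT}, 2006, pp. 1748--1752.

\bibitem{bal}
M.~Borokhovich, C.~Avin, and Z.~Lotker, ``Tight bounds for algebraic gossip on graphs,'' in \emph{Proc. ISIT}, 2010, pp. 1758--1762.

\bibitem{avin}
C.~Avin, M.~Borokhovich, K.~Censor-Hillel, and Z.~Lotker, ``Order optimal information spreading using algebraic gossip,'' in \emph{Proc. PODC}, 2011, pp. 363--372.

\bibitem{easy}
B.~Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. STOC}, 2011, pp. 293--302.

\bibitem{tighter}
B.~Haeupler, ``Tighter worst-case bounds on algebraic gossip,'' arXiv:1205.6961, 2012.

\bibitem{lun2006}
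D.~Lun, P.~Pakzad, C.~Fragouli, M.~M\'edard, and R.~Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in \emph{Proc. WiOpt}, 2006, pp. 1--6.

\bibitem{onepacket}
B.~Haeupler and M.~M\'edard, ``One packet suffices -- highly efficient packetized network coding with finite memory,'' arXiv:1102.3204, 2011.

\bibitem{vellambi}
B.~N. Vellambi, N.~Torabkhani, and F.~Fekri, ``Throughput and latency in finite-buffer line networks,'' arXiv:1012.2628, 2010.

\bibitem{torabkhani}
N.~Torabkhani, B.~N. Vellambi, A.~Beirami, and F.~Fekri, ``Exact modeling of the performance of random linear network coding in finite-buffer networks,'' arXiv:1112.2810, 2011.

\bibitem{martin}
J.~B. Martin, ``Large tandem queueing networks with blocking,'' \emph{Queueing Systems}, vol.~41, pp. 45--72, 2002.

\bibitem{hkm}
B.~Haeupler, M.~Kim, and M.~M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011. See also ``Optimality of network coding with buffers,'' in \emph{Proc. ITW}, 2011, pp. 533--537.

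\bibitem{ff}
L.~R. Ford and D.~R. Fulkerson, ``Constructing maximal dynamic flows from static flows,'' \emph{Operations Research}, vol.~6, no.~3, pp. 419--433, 1958.

\bibitem{dana}
A.~Dana, R.~Gowaikar, R.~Palanki, B.~Hassibi, and M.~Effros, ``Capacity of wireless erasure networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, pp. 789--804, 2006.

\bibitem{talagrand}
M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp. 73--205, 1995.

\bibitem{parkpham}
J.~Park and H.~T. Pham, ``A proof of the Kahn--Kalai conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~37, pp. 235--243, 2024.

\bibitem{perfect}
H.~Perfect, ``Applications of Menger's graph theorem,'' \emph{J. Math. Anal. Appl.}, vol.~22, pp. 96--111, 1968.

\end{thebibliography}
\end{document}
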